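# Curvature and the Cesari property: closure theorems and existence of optimal pairs on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Zhang carried the Cesari property over to Riemannian manifolds by parallel translation. We ask whether it still yields, as in Euclidean space, lower closure under uniform convergence of trajectories with no bound on their velocities. For nonnegative costs and absolutely continuous limits, it does so on a connected complete manifold if and only if the dimension is at most two or the sectional curvature is constant.

We then study problems whose coercivity may fail on a compact set $Z$ of zero length, allowing continuous trajectories that are locally absolutely continuous off $Z$. In dimension at least three, and under standard measurability and boundedness assumptions, the Cesari property guarantees optimal pairs for all such problems if and only if the metric is locally rotationally symmetric about every point of $Z$. Where this symmetry fails at finite order, we find the critical order of degeneracy of the cost.

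## 1. Introduction

Throughout, $(M,g)$ is a smooth, connected, complete Riemannian manifold of dimension $n$, with norm $|\cdot|$ and distance $\rho$. Fix $T>0$, a metric space $U$, sets $Q\subseteq M$ and $S\subseteq M\times M$, control sets $\Gamma(t,x)\subseteq U$, and a map $f$ with $f(t,x,u)\in T_xM$. We study the system

$$
\begin{cases}\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in\Gamma(t,y(t))&\text{a.e. on }[0,T],\\ y([0,T])\subseteq Q,\quad (y(0),y(T))\in S,\end{cases}\tag{1.1}
$$

with the cost

$$J(u,y)=\int_0^Tf^0(t,y(t),u(t))\,dt+h(y(0),y(T)).$$

A pair $(u,y)$ is *admissible* if $u$ is measurable, $y$ is absolutely continuous, (1.1) holds and the running cost is integrable. The problem is:

**(P)** Minimize $J$ among admissible pairs.

A minimizer is called an *optimal pair*. Existence theory is phrased in terms of the sets

$$\mathcal E(t,x)=\{(x^0,f(t,x,u)) : u\in\Gamma(t,x),\ x^0\ge f^0(t,x,u)\}.\tag{1.2}$$

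For $M=\mathbb R^n$, Cesari [4] introduced a convexity and semicontinuity condition on $\mathcal E$. It allows one to pass to the limit along trajectories that converge merely uniformly to an absolutely continuous curve; see [5, §§8.6 and 8.8], and [1] for related existence theory. This is its particular strength, since less is needed when the velocities converge weakly in $L^1$ (see [12]). Problems in $\mathbb R^n$ whose growth condition fails on a slender set were treated in [6] and [5, Chapter 12], under a further condition at the exceptional points.

Deng and Zhang [10] defined the Cesari property on $M$ by translating nearby sets $\mathcal E(t,z)$ to $x$ along geodesics. They proved existence for (P) on every complete manifold when $f$ is Lipschitz in the state and dominated, locally in the state, by an $L^p$ function. More recently, Coron, Deng and Zhang [8] treated nonconvex problems in $\mathbb R^n$ with locally bounded velocities. Corbisiero, Leone and Mantegazza [7] studied Riemannian lower semicontinuity in weak Sobolev topologies. In all three works, the derivatives are controlled.

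Parallel translation depends on $g$, yet no curvature condition appears in [10]. This suggests a question: *on which manifolds does the Cesari property of [10] retain its Euclidean strength?* To our knowledge it has not been considered. We obtain the following answers, all for nonnegative costs.

First, Cesari's closure theorems hold exactly when $n\le2$ or the sectional curvature is constant (Theorem 2.1). On every other manifold they hold for sequences bounded in $C^\alpha$ with $\alpha>1/2$, and fail for $\alpha=1/2$.

Second, we prove an existence theorem that contains [10, Theorem 2.1] and allows coercivity to fail on a compact set $Z$ of zero length (Theorem 2.2). Its trajectories are continuous and locally absolutely continuous off $Z$. This enlargement is needed even in the Euclidean plane.

Third, the geometric hypotheses of that theorem are sharp. For $n\ge3$, arbitrary degeneracy at a point is allowed exactly when $g$ is locally rotationally symmetric about it. If the symmetry first fails at order $\nu$, the critical degeneracy of a quadratic cost is $\rho^{2\nu}|u|^2$ (Theorem 2.3).

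The reason is that the Cesari property separates by radially parallel 1-forms, which need not be closed. If such a form has an integrating factor, Cesari's argument can be repaired. If it has none, small fast loops produce a drift that the uniform limit does not record. The underlying alternative for Pfaffian forms goes back to Carathéodory [2], and drift produced by fast oscillation is familiar from averaging and rough path theory [13, 11].

Section 2 contains the statements and two examples. The proofs are in Section 3.

## 2. Statement of the main results

### 2.1. Notations and main assumptions

Let $i(x)$ be the injectivity radius at $x$, and $B(x,r)$ the open ball. If $\rho(z,x)<i(x)$, then $L_{zx}:T_zM\to T_xM$ is parallel translation along the shortest geodesic.

A *field* is a family of possibly empty sets $\mathcal E(t,x)\subseteq[0,\infty)\times T_xM$ that are stable under increasing the first coordinate. It has the *Cesari property* at $(t,x)$ if

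$$\bigcap_{0<\delta<i(x)}\operatorname{cl}\operatorname{co}\bigcup_{|s-t|<\delta,\ \rho(z,x)<\delta}\{(x^0,L_{zx}X):(x^0,X)\in\mathcal E(s,z)\}=\mathcal E(t,x).\tag{2.1}$$

It has the *weak Cesari property* if (2.1) holds with $s=t$ in the union. The latter is condition (A6) of [10]. The two agree for fields independent of $t$, which include all our counterexamples.

In normal coordinates $\xi$ at $x$, let $\bar g$ be the average of the pullbacks of $g$ under the orthogonal group $O(n)$. We call $x$ a *centre* if $g=\bar g$ near $x$, that is, if $g$ is locally rotationally symmetric about $x$. The *order of symmetry* at $x$ is

$$\nu(x)=\sup\{\kappa\in\mathbb N: g-\bar g=O(|\xi|^\kappa)\}\in\{2,3,\dots,\infty\}.$$

By the expansion of $g$ in normal coordinates, $\nu(x)=2$ exactly when the sectional curvatures at $x$ are not all equal. If the curvature is constant, every point is a centre. For $n\ge3$, the converse follows from Schur's theorem.

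An *exceptional set* is a compact, possibly empty, set $Z\subset M$ of one-dimensional Hausdorff measure zero. Let $AC_Z$ consist of the continuous curves $y:[0,T]\to M$ that are absolutely continuous on each compact interval disjoint from $y^{-1}(Z)$. We put $\dot y=0$ on $y^{-1}(Z)$. For absolutely continuous curves this agrees a.e. with the usual velocity, by the following fact [14]:

**(N)** The derivative of a locally absolutely continuous real function vanishes a.e. on the preimage of any null set.

Problem **(P$_Z$)** is (P) with trajectories in $AC_Z$. Thus (P$_\emptyset$) is (P). With $\mathcal E$ given by (1.2), our assumptions are as follows.

**(H1)** $U$ is complete and separable, and $f^0\ge0$. The maps $f,f^0$ and the graph of $\Gamma$ are measurable for the product of the Lebesgue $\sigma$-algebra of $[0,T]$ and the Borel $\sigma$-algebra of $M\times U$.

**(H2)** $Q$ is closed, $S$ is compact, and $h\ge0$ is lower semicontinuous.

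**(H3)** For a.e. $t$, the weak Cesari property holds at $(t,x)$ for all $x\in Q$, and the Cesari property holds for all $x\in Q\cap Z$.

**(H4)** Each point of $Q\setminus Z$ has a neighbourhood $O$ such that, for every $\epsilon>0$, there is $\ell_\epsilon\in L^1(0,T)$ with
$$|X|\le\ell_\epsilon(t)+\epsilon x^0\quad\text{for a.e. }t,\text{ all }z\in O\cap Q\text{ and all }(x^0,X)\in\mathcal E(t,z).$$

**(H5)** There are $x_0\in M$, $R,K>0$ and $\ell\in L^1(0,T)$ with
$$|X|\le\rho(x_0,z)(\ell(t)+Kx^0)\quad\text{for a.e. }t,\text{ all }z\in Q\setminus B(x_0,R)\text{ and all }(x^0,X)\in\mathcal E(t,z).$$

Assumption (H5) is automatic when $Q$ is bounded. Finally, we write
$$[y]_\alpha=\sup_{s\ne t}\frac{\rho(y(s),y(t))}{|s-t|^\alpha},\qquad V_q(y)=\sup\sum_j\rho(y(t_j),y(t_{j+1}))^q,$$
the last supremum being over partitions of $[0,T]$.

### 2.2. Main results

**Theorem 2.1.** *The following are equivalent.*

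**(i)** *Either $n\le2$, or $g$ has constant sectional curvature.*

**(ii)** *Let $\mathcal E$ be any field with the Cesari property everywhere. Let $y_k,y$ be absolutely continuous, with $y_k\to y$ uniformly, and let $\{\eta_k\}$ be bounded in $L^1(0,T)$, with $(\eta_k,\dot y_k)\in\mathcal E(t,y_k)$ a.e. Then some $\eta\in L^1(0,T)$ satisfies*
$$(\eta,\dot y)\in\mathcal E(t,y)\ \text{ a.e.},\qquad\int_0^T\eta\,dt\le\liminf_{k\to\infty}\int_0^T\eta_k\,dt.$$

**(iii)** *Whenever $F(x)\subseteq T_xM$ and $[0,\infty)\times F$ has the Cesari property everywhere, every absolutely continuous uniform limit of solutions of $\dot y\in F(y)$ is a solution.*

**(iv)** *Whenever (P) satisfies (H1) and (H2) and its field has the Cesari property everywhere, every absolutely continuous uniform limit of the trajectories of a minimizing sequence belongs to an optimal pair.*

A bound much weaker than bounded length removes the restriction on $g$.

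**Proposition 2.1.** *On every $(M,g)$, statement (ii) holds for sequences with $\sup_kV_q(y_k)<\infty$ for some $q\in[1,2)$. In particular, it holds if $\sup_k[y_k]_\alpha<\infty$ for some $\alpha\in(1/2,1]$.*

Our existence theorem has hypotheses on the data only.

**Theorem 2.2.** *Let $Z$ be an exceptional set. Assume (H1)–(H5), and that (P$_Z$) has an admissible pair. Suppose that at each $x\in Z\cap Q$ one of the following holds:*

**(a)** *$n\le2$;*

**(b)** *$x$ is a centre;*

**(c)** *there is an integer $\kappa$, $1\le\kappa\le\nu(x)$, such that for every $\epsilon>0$ there is $\delta>0$ with*
$$\rho(z,x)^\kappa|X|\le\epsilon(1+x^0)\quad\text{for all }t,\ z\in B(x,\delta),\ (x^0,X)\in\mathcal E(t,z).$$

*Then (P$_Z$) has an optimal pair.*

**Remark 2.1.** The case $Z=\emptyset$ contains [10, Theorem 2.1]. The assumptions there give (H1)–(H3), after adding constants to $f^0,h$ and modifying the data on a null set of times. They also give $|f(t,z,u)|\le K\rho(x_0,z)+\ell(t)$, which implies (H4) and (H5). Note also that $\kappa=2$ is allowed in (c) on every manifold.

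The next criterion is the Riemannian form of a fact in [5, §10.5]. It shows that the metric plays no role where the cost is coercive.

**Proposition 2.2.** *Let $\mathcal E$ be a field independent of $t$, and $O$ a neighbourhood of $x$. Suppose that for every $\epsilon>0$ there is $C_\epsilon$ with $|X|\le C_\epsilon+\epsilon x^0$ on $\mathcal E(z)$ for all $z\in O$. Then the Cesari property holds at $x$ if and only if $\mathcal E(x)$ is convex and contains every limit in $\mathbb R\times TM$ of points of $\mathcal E(z_k)$ with $z_k\to x$.*

To show sharpness we use a **model problem**. Fix $x\in M$, an orthonormal basis $e_1,\dots,e_n$ of $T_xM$, and a continuous $w:M\to[0,1]$ vanishing exactly at $x$. Let $\chi:M\to[0,1]$ be smooth, compactly supported in $B(x,i(x))$, and equal to $1$ near $x$. Set

$$f(z,u)=\chi(z)\sum_{j=1}^nu_jL_{zx}^{-1}e_j,\qquad f^0(z,u)=(1-u_1)^2+w(z)|u|^2,\tag{2.2}$$

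with $\Gamma=U=\mathbb R^n$, $Q=M$, $S=\{(x,x)\}$ and $h=0$. The pair $u\equiv0$, $y\equiv x$ is admissible.

The field of (2.2) has the Cesari property everywhere. For $z$ near $x$, the translate of $\mathcal E(z)$ lies in the closed convex set $\mathcal E(x)$, which gives the property at $x$. Near any other point we have $f^0\ge c|u|^2$ with $c>0$. Since the data are continuous, $f$ is linear in $u$ and $f^0$ is convex in $u$, Proposition 2.2 applies there. The same lower bound gives (H4), and $f$ vanishes outside a compact set. Hence (H1)–(H5) hold for every exceptional set containing $x$.

**Theorem 2.3.** *Let $n\ge3$, and consider the model problem at $x$.*

**(1)** *If $x$ is not a centre, there are a basis and a smooth $w$ such that (P$_Z$) has no optimal pair for any exceptional set $Z$, including $Z=\emptyset$. Moreover, there are admissible pairs with Lipschitz trajectories such that $J(u_k,y_k)\to0$ and $[y_k]_{1/2}\to0$.*

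**(2)** *Let $w=\rho(x,\cdot)^m$ near $x$. If $0<m<2\nu(x)$, then (P$_{\{x\}}$) has an optimal pair for every basis. If $m>2\nu(x)$, then for a suitable basis neither (P$_{\{x\}}$) nor (P) has one.*

We do not decide the borderline case $m=2\nu(x)$. Part (1) shows that Proposition 2.1 is false for $q=2$ and for $\alpha=1/2$ whenever (i) fails. Indeed, $y_k\to x$ uniformly, while $(\eta,0)\in\mathcal E(x)$ forces $\eta\ge1$. Together with Theorem 2.2, part (1) also gives the following.

**Corollary 2.1.** *Let $n\ge3$ and let $Z$ be an exceptional set. Every problem (P$_Z$) that satisfies (H1)–(H5) and has an admissible pair has an optimal pair if and only if every point of $Z$ is a centre.*

In contrast with Proposition 2.2, the full class of Cesari fields determines the connection.

**Proposition 2.3.** *Let $n\ge2$ and let $\tilde g$ be another complete metric on $M$. If every time-independent field with the Cesari property everywhere for $g$ also has it for $\tilde g$, then $g$ and $\tilde g$ have the same Levi-Civita connection.*

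**Example 2.1.** In this example $|\cdot|$ is the Euclidean norm of $\mathbb R^3$. For $m>0$, minimize

$$\int_0^T\big((1-u_1-u_3)^2+|x|^m|u|^2\big)\,dt,\qquad u(t)\in\mathbb R^3,\quad|x(t)|\le\tfrac12,\quad x(0)=x(T)=0,$$

with $Z=\{0\}$, for either of the systems

$$\text{(I)}\quad\dot x=(1-|x|^2)u;\qquad\qquad\text{(II)}\quad\dot x_j=(1-x_1^2-x_2^2)u_j\ \ (j=1,2),\quad\dot x_3=u_3.$$

Declare $u_1,u_2,u_3$ to be orthonormal components of the velocity. Then (I) lives on hyperbolic space $H^3$ and (II) on $H^2\times\mathbb R$, in Poincaré coordinates. In both cases the frame is parallel along geodesics from the origin, so (H1)–(H5) are checked as for (2.2).

By Theorem 2.2(b), *problem (I) has an optimal pair for every $m$*. Since $|x|^2|u|\le|x|^{2-m/2}(1+f^0)$, Theorem 2.2(c) shows that *problem (II) has one for $m<4$*.

*For $m>4$, problem (II) has none.* Along the circle $(x_1,x_2)=\epsilon(-\sin\tau,1-\cos\tau)$,

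$$A(\epsilon):=\oint\frac{dx_1}{1-x_1^2-x_2^2}=2\pi\epsilon^3+O(\epsilon^5).$$

For large $N\in\mathbb N$, choose $\epsilon\asymp N^{-1/3}$ with $NA(\epsilon)=T$. Take $\tau=2\pi Nt/T$ and $u_3=1-u_1$. Then $x(\cdot)$ has period $T/N$, with $|x|=O(\epsilon)$ and $|u|=O(\epsilon^{-2})$. The cost is $O(\epsilon^{m-4})$, so the infimum is zero. Zero cost would require both $u_1+u_3=1$ and $x\equiv0$, which is impossible.

Closure can also fail along a moving curve. For $m>4$, drop the state constraint, use the weight $(x_1^2+x_2^2)^{m/2}$, require $x(T)=(0,0,T/2)$, and take $NA(\epsilon)=T/2$. The Cesari property still holds everywhere and the costs tend to zero. But the trajectories converge to the geodesic $(0,0,t/2)$, whose cost is $T/4$.

**Example 2.2.** The class $AC_Z$ is needed even on $M=\mathbb C$. Let $\Phi(re^{i\vartheta})=e^{-1/r^2}e^{i(\vartheta-1/r)}$ and $\Phi(0)=0$. This map is smooth and injective, and it is a local diffeomorphism off $0$. Take $T=1$ and
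$$\dot y=u,\qquad f^0=|d\Phi_y(u)|^2,\qquad h=0,\qquad |y|\le1,\qquad y(0)=0,\quad y(1)=1.$$
Since $\mathcal E(0)=[0,\infty)\times\mathbb C$, Theorem 2.2 applies with $Z=\{0\}$.

For absolutely continuous curves, $J\ge|\Phi(1)|^2$, with equality only if $\Phi(y(t))=t\Phi(1)$. That curve is the spiral $\vartheta=1/r-1$, which has infinite length. Replace its part in $\{|y|\le r\}$ by a segment traversed in the same time $e^{1-1/r^2}$. The segment costs $O(r^{-4}e^{-1/r^2})$, which tends to zero with $r$. Hence (P) has infimum $|\Phi(1)|^2$ and no optimal pair.

## 3. Proof of the main results

For $p\in T_x^*M$, define a smooth 1-form on $B(x,i(x))$ by

$$\theta_p(X)=p(L_{zx}X),\qquad X\in T_zM.$$

The first lemma contains all the geometry. Its first part is in the spirit of the characterization of space forms by umbilical geodesic spheres (see [9]).

**Lemma 3.1.** *Fix $x\in M$ and write $\nu=\nu(x)$.*

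**(1)** *If $n\le2$ or $x$ is a centre, then $\theta_p\wedge d\theta_p=0$ near $x$ for each $p$. For $n\ge3$, this property conversely implies that $x$ is a centre.*

**(2)** *For each $p$ and each integer $1\le\kappa\le\nu$, there are smooth functions $\phi,b$ near $x$ with $b(x)=1$ and $d\phi-b\theta_p=O(\rho(x,\cdot)^\kappa)$. If $n\le2$ or $x$ is a centre, one can take $d\phi=b\theta_p$.*

**(3)** *If $n\ge3$ and $\nu<\infty$, there are a unit covector $p$, coordinates $\zeta$ centred at $x$, and a smooth $b$ with $b(x)=1$, such that*
$$b\theta_p=d\zeta^1+\beta+O(|\zeta|^{\nu+1}).$$
*Here the coefficients of $\beta$ are homogeneous polynomials of degree $\nu$, and $d\zeta^1\wedge d\beta\not\equiv0$.*

*Proof. Step 1: normal coordinates.* Let $G(\xi)=(g_{jk})$ be the matrix of $g$ in normal coordinates. Write $\theta_p=\sum p_j\theta^j$ and $\theta^j=\sum_kP_{jk}\,d\xi^k$. The $\theta^j$ form an orthonormal coframe.

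The Gauss lemma says that $G\xi=\xi$. Differentiation gives $\sum_l\xi^l\partial_kg_{jl}=\delta_{jk}-g_{jk}$, which is symmetric in $j,k$. Hence the Christoffel symbols of the first kind satisfy $\sum_l\xi^l\Gamma_{k,lj}=\frac12\sum_l\xi^l\partial_lg_{jk}$. With a prime denoting the derivative in $r=|\xi|$ along a ray, the equation of parallel translation becomes

$$P'=\tfrac12PG^{-1}G',\qquad P(0)=I.\tag{3.1}$$

Averaging preserves the identity $G\xi=\xi$, so the $\xi^j$ are also normal coordinates for $\bar g$. We denote the corresponding objects by $\bar G,\bar P,\bar\theta_p$.

Suppose that $x$ is a centre. Then $G=\Pi+a(r)^2(I-\Pi)$, where $\Pi$ is the orthogonal projection onto $\mathbb R\xi$ and $a>0$. By (3.1), $P=\Pi+a(r)(I-\Pi)$. Thus, away from the origin,
$$\theta_p=\psi\,dr+ra(r)\,d\psi,\qquad\psi=p(\xi)/r.$$
This form involves only two functions, so $\theta_p\wedge d\theta_p=0$. For $n\le2$ the same identity is trivial.

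*Step 2: an algebraic fact.* Let $n\ge3$, let $\vartheta^j$ be a coframe, and let $\Omega^j$ be 2-forms with
$$\Big(\sum p_j\vartheta^j\Big)\wedge\Big(\sum p_j\Omega^j\Big)=0\quad\text{for all }p\in\mathbb R^n.$$
We claim that $\Omega^j=\alpha\wedge\vartheta^j$ for a single 1-form $\alpha$.

Define $B$ by $\vartheta^j(B(X,Y))=\Omega^j(X,Y)$. Every covector annihilating $X$ and $Y$ annihilates $B(X,Y)$, so $B(X,Y)\in\operatorname{span}(X,Y)$. For $X\neq0$, the map induced by $B(X,\cdot)$ on the quotient by $\mathbb RX$ therefore preserves every line. It is multiplication by the scalar $\alpha(X)=\operatorname{tr}B(X,\cdot)/(n-1)$. For independent $X,Y$, the vector $B(X,Y)-\alpha(X)Y+\alpha(Y)X$ lies in $\mathbb RX\cap\mathbb RY=\{0\}$. This proves the claim.

We also note that, for $n\ge3$, a 2-form whose wedge product with every $\vartheta^j$ vanishes is zero.

*Step 3: the converse in (1).* Since $\theta_p\wedge d\theta_p$ is quadratic in $p$, it vanishes on one neighbourhood for all $p$. Step 2 gives $d\theta^j=\alpha\wedge\theta^j$. Differentiating, we get $d\alpha\wedge\theta^j=0$ for all $j$, so $d\alpha=0$.

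Write $\alpha=d\log\lambda$ with $\lambda(x)=1$. The forms $\lambda^{-1}\theta^j$ are closed, so there are coordinates $\zeta$ centred at $x$ with
$$\theta^j=\lambda\,d\zeta^j,\qquad g=\lambda^2|d\zeta|^2.$$

Along a unit speed geodesic from $x$, the numbers $v^j=\theta^j(\dot\gamma)$ are constant. Thus $\dot\zeta=v/\lambda$, and the geodesic is a ray in the coordinates $\zeta$. By the Gauss lemma and conformality, small geodesic spheres are orthogonal to these rays in the Euclidean sense. They are connected, so $|\zeta|$ is a function of $\rho(x,\cdot)$, with derivative $1/\lambda$. Hence $\lambda$ depends only on $|\zeta|$. All orthogonal transformations of $\zeta$ are then local isometries, and $x$ is a centre.

*Step 4: proof of (2).* For $p=0$, take $\phi=0$ and $b=1$. Let $p\ne0$. If $n\le2$ or $x$ is a centre, Step 1 and the Frobenius theorem give $d\phi=b\theta_p$ with $b(x)=1$. In general they give $d\phi=b\bar\theta_p$, because $x$ is a centre for $\bar g$.

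Write $G-\bar G=2H+O(r^{\kappa+1})$, where $H$ is a possibly zero matrix of homogeneous polynomials of degree $\kappa$. This Taylor expansion can be differentiated. Subtracting the two equations (3.1) gives
$$(P-\bar P)'=(P-\bar P)\,O(r)+H'+O(r^\kappa).$$
By Gronwall's inequality,

$$P-\bar P=H+O(r^{\kappa+1}).\tag{3.2}$$

This proves (2).

*Step 5: proof of (3).* Take $\kappa=\nu$. Then $H$ is nonzero and symmetric, $H\xi=0$, and the $O(n)$-average of the tensor $H$ is zero. Put $\beta^j=\sum_kH_{jk}\,d\xi^k$ and $\beta_p=\sum p_j\beta^j$.

Suppose that $(\sum p_jd\xi^j)\wedge d\beta_p\equiv0$ for every $p$. By Step 2, $d\beta^j=\alpha\wedge d\xi^j$, where $\alpha$ has homogeneous coefficients of degree $\nu-1$. Differentiation again gives $d\alpha=0$. Thus $\alpha=da$ for a homogeneous polynomial $a$ of degree $\nu$, and the forms $\beta^j-a\,d\xi^j$ are closed. Therefore
$$H=aI+DV,$$
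with $V$ a homogeneous polynomial map of degree $\nu+1$.

Since $H$ is symmetric, $V$ is the gradient of a polynomial $\Psi$. The identity $H\xi=0$ reads $a\xi+(\nu+1)V=0$. Hence $\Psi$ is radial, and so is $a$. The tensor $H$ is then $O(n)$-invariant, so it equals its average, which is zero. This is a contradiction.

After a rotation, we may therefore assume that $d\xi^1\wedge d\beta^1\not\equiv0$. Take $p=d\xi^1|_x$, and choose $\phi,b$ with $d\phi=b\bar\theta_p$, $b(x)=1$ and $\phi(x)=0$. The coordinates $\zeta=(\phi,\xi^2,\dots,\xi^n)$ satisfy $\zeta=\xi+O(r^2)$. Now (3.2) gives (3), with $\beta=\sum_kH_{1k}(\zeta)\,d\zeta^k$. $\Box$

A *cut* for a field $\mathcal E$ is an open subset of $[0,T]\times\mathbb R\times TM$ that is disjoint from the graph of $\mathcal E$ and has the form

$$W=\{(s,x^0,X):s\in I,\ X\in TO,\ \omega(X)>\sigma x^0+c\}.\tag{3.3}$$

Here $I\subseteq[0,T]$ and $O\subseteq M$ are relatively open, $\omega$ is a smooth 1-form on $O$, $\sigma\ge0$ and $c\in\mathbb R$. The cut is *exact* if $\omega$ can be taken to be $d\phi$.

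**Lemma 3.2.** *Suppose that $\mathcal E$ has the Cesari property at $(t,x)$, and let $(v^0,v)\in(\mathbb R\times T_xM)\setminus\mathcal E(t,x)$. Then $(t,v^0,v)$ lies in a cut with $\omega=\theta_p$ for some $p\in T^*_xM$. If (a), (b) or (c) of Theorem 2.2 holds at $x$, it lies in an exact cut.*

*Proof.* For some $\delta$, the point $(v^0,v)$ lies outside the closed convex hull in (2.1). Separation gives $p,\sigma,c$ such that, on that hull,
$$p(X)-\sigma x^0\le c<p(v)-\sigma v^0.$$
If the hull is empty, take $p=0$, $\sigma=0$ and $c=-1$. Otherwise $\sigma\ge0$, since $x^0$ can be increased. This proves the first assertion.

Take $\phi,b$ from Lemma 3.1(2), so that $d\phi_x=p$. For $(s,z)$ near $(t,x)$ and $(x^0,X)\in\mathcal E(s,z)$,
$$d\phi(X)\le b(z)(\sigma x^0+c)+C\rho(z,x)^\kappa|X|,$$
with $C=0$ in cases (a) and (b). Fix $\epsilon>0$. Since $x^0\ge0$ and $b(x)=1$, in all three cases we obtain, on a smaller neighbourhood,
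$$d\phi(X)\le(\sigma+\epsilon)x^0+c+\epsilon.$$
For small $\epsilon$, we still have $p(v)>(\sigma+\epsilon)v^0+c+\epsilon$. $\Box$

**Lemma 3.3.** *Let $y\in AC_Z$, let $I$ be a compact interval, and let $\phi$ be smooth near $y(I)$. Suppose that $d\phi(\dot y)$ is bounded above a.e. on $I\setminus y^{-1}(Z)$ by an integrable function. Then $\phi\circ y$ is absolutely continuous on $I$, with derivative $d\phi(\dot y)$ a.e.*

*Proof.* Put $\psi=\phi\circ y$ and $N=\phi(Z\cap y(I))$. The set $N$ is compact and null. Choose continuous functions $\chi_j\ge0$, each vanishing near $N$, that increase to the indicator of $\mathbb R\setminus N$. Let $G_j$ be a primitive of $\chi_j$.

The function $G_j\circ\psi$ is constant near each point of $I\cap y^{-1}(Z)$ and locally absolutely continuous elsewhere. It is therefore absolutely continuous, and for $s<t$ in $I$,
$$G_j(\psi(t))-G_j(\psi(s))=\int_s^t\chi_j(\psi)\,d\phi(\dot y)\,d\tau.$$
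The left side tends to $\psi(t)-\psi(s)$. By (N) and our convention, $d\phi(\dot y)=0$ a.e. on $\psi^{-1}(N)$. Apply monotone convergence separately to the positive and negative parts of the integrand. The positive part of $d\phi(\dot y)$ is integrable by assumption, so the negative part is too, and $\psi(t)-\psi(s)=\int_s^td\phi(\dot y)\,d\tau$. $\Box$

We shall repeatedly use the following setting.

**(S)** The curves $y_k\in AC_Z$ converge uniformly to $y$, and $(\eta_k,\dot y_k)\in\mathcal E(t,y_k)$ a.e., with $\eta_k\in L^1(0,T)$. The measures $\eta_k\,dt$ converge weakly* on $[0,T]$ to a finite measure $\mu$, whose absolutely continuous part has density $\eta$.

In this setting, for compact intervals $I$ and for a.e. $t$,

$$\int_0^T\eta\le\lim_k\int_0^T\eta_k,\qquad\limsup_k\int_I\eta_k\le\mu(I),\qquad\lim_{r\downarrow0}\frac{\mu([t,t+r])}r=\eta(t).\tag{3.4}$$

The next lemma adapts Cesari's method of averaging over short intervals.

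**Lemma 3.4.** *Assume (S) and $y\in AC_Z$. Then, for a.e. $t$, the point $(t,\eta(t),\dot y(t))$ lies in no exact cut. If $Z=\emptyset$ and $\sup_kV_q(y_k)<\infty$ for some $q\in[1,2)$, then for a.e. $t$ it lies in no cut at all.*

*Proof.* The space $[0,T]\times\mathbb R\times TM$ is second countable, so any union of cuts is the union of countably many of them. It thus suffices to treat one cut (3.3). We must show that $\omega(\dot y)\le\sigma\eta+c$ a.e. on each compact interval $I'\subseteq I$ such that $y(I')$ lies in a coordinate neighbourhood inside $O$. For large $k$, we have $\omega(\dot y_k)\le\sigma\eta_k+c$ a.e. on $I'$.

Let $\omega=d\phi$. Apply Lemma 3.3 to $y_k$, integrate, and let $k\to\infty$. For $s<t$ in $I'$, this gives

$$\phi(y(t))-\phi(y(s))\le\sigma\mu([s,t])+c(t-s).\tag{3.5}$$

Differentiation yields $d\phi(\dot y)\le\sigma\eta+c$ a.e. on $I'\setminus y^{-1}(Z)$. Lemma 3.3 now applies to $y$, so $(\phi\circ y)'=d\phi(\dot y)$ a.e. on all of $I'$. Differentiating (3.5) again gives the inequality a.e. on $I'$.

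For the second assertion we use Young's convergence theorem ([15]; see also [11, Chapter 6]). It states that if continuous real functions $a_k,b_k$ have uniformly bounded $q$-variation for some $q<2$, and converge uniformly to $a,b$, then $\int a_k\,db_k\to\int a\,db$. In coordinates, it gives $\int_s^t\omega(\dot y_k)\to\int_s^t\omega(\dot y)$. Thus (3.5) holds with $\int_s^t\omega(\dot y)$ on the left, and we differentiate as before. $\Box$

**Lemma 3.5.** *Let $\theta$ be a smooth 1-form with $\theta\wedge d\theta\ne0$ at $z$. For every $\epsilon>0$, there is a smooth curve $\gamma:[0,T]\to B(z,\epsilon)$ with $\theta(\dot\gamma)\equiv1$ and $[\gamma]_{1/2}\le\epsilon$.*

*Proof.* The form $\theta$ restricts to a contact form on some three-dimensional submanifold through $z$. By Darboux's theorem, this restriction is $d\zeta^3+\zeta^1d\zeta^2-\zeta^2d\zeta^1$ in coordinates centred at $z$.

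We use a lacunary sum, as in the standard examples on the failure of Young integration at exponent $1/2$. For $1\le j\le N$ let $\lambda_j=4^{N+j}$, and define $\gamma$ by

$$\zeta^1+i\zeta^2=\sum_{j=1}^N\frac{e^{i\lambda_jt}}{\sqrt{N\lambda_j}},\qquad\zeta^3=-\frac1N\sum_{j\ne l}\sqrt{\frac{\lambda_l}{\lambda_j}}\;\frac{\sin((\lambda_l-\lambda_j)t)}{\lambda_l-\lambda_j}.$$

Then
$$\zeta^1\dot\zeta^2-\zeta^2\dot\zeta^1=\frac1N\sum_{j,l}\sqrt{\lambda_l/\lambda_j}\,\cos((\lambda_l-\lambda_j)t)=1-\dot\zeta^3,$$
so $\theta(\dot\gamma)=1$.

For $\tau>0$, splitting the sum at $\lambda_j=1/\tau$ gives $\sum_j\lambda_j^{-1/2}\min(2,\lambda_j\tau)\le6\sqrt\tau$. Hence $[\zeta^1+i\zeta^2]_{1/2}\le6N^{-1/2}$. Next, $[\sin(\lambda t)/\lambda]_{1/2}\le(2/|\lambda|)^{1/2}$, and $|\lambda_l-\lambda_j|\ge\lambda_l/2$ for $j\ne l$. Hence $[\zeta^3]_{1/2}\le2\sum_j\lambda_j^{-1/2}\le2^{1-N}$. Finally, $|\zeta(0)|\le2^{-N}$. It remains to take $N$ large. $\Box$

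**Proof of Theorem 2.2.** Take a minimizing sequence $(u_k,y_k)$, and put $\eta_k=f^0(\cdot,y_k,u_k)$. Since $h\ge0$, we have $\int_0^T\eta_k\le C$ for some $C$. We proceed in four steps.

*Step 1: compactness.* Enlarge $R$ in (H5) so that $B(x_0,R)$ contains $Z$ and all initial points allowed by $S$. Outside this ball, $\frac d{dt}\log\rho(x_0,y_k)\le\ell+K\eta_k$ a.e. Hence
$$\rho(x_0,y_k(t))\le R\exp(\|\ell\|_{L^1}+KC),$$
and all trajectories lie in one compact set.

Suppose that they are not equicontinuous. Along a subsequence, there are $c>0$ and $s_k<t_k$ with
$$t_k-s_k\to0,\qquad y_k(s_k)\to a\in M,\qquad\rho(y_k(s_k),y_k(t_k))\ge c.$$
The set $\{\rho(a,z):z\in Z\}$ is compact and null, so it misses an interval $[r_1,r_2]$ with $0<r_1<r_2<c/2$. The compact set $A=Q\cap\{r_1\le\rho(a,\cdot)\le r_2\}$ is disjoint from $Z$. By a finite covering, (H4) holds on $A$ with one function $\ell_\epsilon\ge0$ for each $\epsilon$.

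For large $k$, the curve $y_k$ crosses from radius $r_1$ to radius $r_2$ within $A$, during a subinterval of $[s_k,t_k]$. Therefore
$$r_2-r_1\le\int_{s_k}^{t_k}\ell_\epsilon\,dt+\epsilon C.$$
Letting $k\to\infty$ and then $\epsilon\to0$ gives a contradiction.

By Ascoli's theorem and weak* compactness, a subsequence satisfies (S). By (H2), the limit $y$ satisfies the state and endpoint constraints.

*Step 2: times outside $y^{-1}(Z)$.* This is the usual argument with Mazur's lemma, as in [10]. Let $I$ be a compact interval with $y(I)\subset O$, where $O$ is as in (H4), disjoint from $Z$, and relatively compact in a chart. Countably many such intervals cover $[0,T]\setminus y^{-1}(Z)$ by their relative interiors.

For large $k$, (H4) makes the $\dot y_k$ uniformly integrable on $I$. By the Dunford–Pettis theorem, $y$ is absolutely continuous on $I$, and $\dot y_k\rightharpoonup\dot y$ in $L^1(I)$ in coordinates. In particular, $y\in AC_Z$. The matrices of $L_{y_k(t)y(t)}$ tend uniformly to the identity, so also $X_k:=L_{y_ky}\dot y_k\rightharpoonup\dot y$.

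Choose finite convex combinations $\sum_{k\ge j}a_{jk}X_k$ converging a.e. to $\dot y$, and put $\bar\eta=\liminf_j\sum_{k\ge j}a_{jk}\eta_k$. Fatou's lemma and (3.4) give $\int_{I'}\bar\eta\le\mu(I')$ for every compact interval $I'\subseteq I$. Thus $\bar\eta\le\eta$ a.e. on $I$.

For a.e. $t\in I$, the point $(\bar\eta(t),\dot y(t))$ lies in each closed convex hull in the weak Cesari property at $(t,y(t))$. It therefore lies in $\mathcal E(t,y(t))$, and so does $(\eta(t),\dot y(t))$.

*Step 3: times in $y^{-1}(Z)$.* By Lemma 3.4, for a.e. $t$ the point $(t,\eta(t),\dot y(t))$ lies in no exact cut. By (H3) and Lemma 3.2, for a.e. $t\in y^{-1}(Z)$ it must then lie in the graph of $\mathcal E$. Together with Step 2, this gives $(\eta,\dot y)\in\mathcal E(t,y)$ a.e. on $[0,T]$.

*Step 4: selection of a control.* By (H1), the set
$$\{(t,u):u\in\Gamma(t,y(t)),\ f(t,y(t),u)=\dot y(t),\ f^0(t,y(t),u)\le\eta(t)\}$$
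is Lebesgue $\otimes$ Borel measurable. Almost all its sections are nonempty. Since $U$ is complete and separable, the von Neumann–Aumann theorem [3, Theorem III.22] provides a Lebesgue measurable selection $u(\cdot)$. The pair $(u,y)$ is admissible, and
$$J(u,y)\le\int_0^T\eta\,dt+h(y(0),y(T))\le\liminf_kJ(u_k,y_k).$$
Hence it is optimal. $\Box$

**Proof of Proposition 2.1.** Pass to a subsequence that realizes the lower limit of $\int_0^T\eta_k$ and satisfies (S), with $Z=\emptyset$. By Lemma 3.2, the cuts cover the complement of the graph of $\mathcal E$. The second assertion of Lemma 3.4 and (3.4) give the conclusion. For the last statement, use $V_{1/\alpha}(y_k)\le T[y_k]_\alpha^{1/\alpha}$. $\Box$

**Proof of Proposition 2.2.** Necessity follows from (2.1) and the continuity of $L_{zx}$.

Conversely, the assumptions make $\mathcal E(x)$ the epigraph of a lower semicontinuous convex function with values in $[0,\infty]$. Such a function is the supremum of its affine minorants. Given $(v^0,v)\notin\mathcal E(x)$, we can thus find $p,c$ with
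$$p(X)-x^0<c<p(v)-v^0\quad\text{for all }(x^0,X)\in\mathcal E(x).$$
Suppose that $z_k\to x$, $(x_k^0,X_k)\in\mathcal E(z_k)$ and $\theta_p(X_k)-x_k^0\ge c$. The growth bound, with $\epsilon|p|\le1/2$, shows that this sequence is bounded. A limit point lies in $\mathcal E(x)$ and contradicts the strict inequality. Hence $\theta_p(X)-x^0<c$ on $\mathcal E(z)$ for all $z$ near $x$, so $(v^0,v)$ does not belong to the left side of (2.1). $\Box$

**Proof of Theorem 2.3.** *Step 1: a reduction.* No admissible pair of any (P$_Z$) has zero cost. Such a pair would have $u_1=1$ and $w(y)=0$ a.e. Then $y\equiv x$, although $f(x,u)\ne0$.

Let $p$ be the covector dual to $e_1$. Suppose that there are smooth curves $\gamma_k:[0,T]\to M$ with

$$r_k:=\max_t\rho(x,\gamma_k(t))\to0,\qquad\theta_p(\dot\gamma_k)\equiv1,\qquad\max_tw(\gamma_k)|\dot\gamma_k|^2\to0.\tag{3.6}$$

For large $k$, replace $\gamma_k$ on $[0,r_k]$ and $[T-r_k,T]$ by shortest geodesics from and to $x$. These have speed at most $1$. The resulting Lipschitz curve $y_k$ is a trajectory of (2.2). Its control $u_k$ has norm $|\dot y_k|$ and first component $\theta_p(\dot y_k)$. Thus
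$$J(u_k,y_k)\le10r_k+T\max_tw(\gamma_k)|\dot\gamma_k|^2\to0,\qquad[y_k]_{1/2}\le[\gamma_k]_{1/2}+2\sqrt{r_k}.$$
So (3.6) implies that there is no optimal pair.

*Step 2: proof of (1).* By Lemma 3.1(1), there are a unit covector $p$ and points $z_k\to x$ at which $\theta_p\wedge d\theta_p\ne0$. Choose $e_1$ dual to $p$. Lemma 3.5 gives curves $\gamma_k$ with $r_k\to0$, $\theta_p(\dot\gamma_k)=1$ and $[\gamma_k]_{1/2}\to0$. Put $v_k=\max_t|\dot\gamma_k|$.

Take a smooth, locally finite partition of unity $\{\varphi_j\}$ on $M\setminus\{x\}$ with compact supports. Each support meets only finitely many of the curves $\gamma_k$. We can therefore choose $c_j\in(0,1]$ such that $c_j\|\varphi_j\|_{C^j}\le2^{-j}$, and $c_j\le1/(kv_k^2)$ whenever $\gamma_k$ meets $\operatorname{supp}\varphi_j$.

Then $w=\sum_jc_j\varphi_j$ is smooth on $M$, takes values in $[0,1]$, and vanishes exactly at $x$. Moreover $w\le1/(kv_k^2)$ along $\gamma_k$. This gives (3.6).

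*Step 3: proof of (2).* If $m<2\nu(x)$, choose an integer $\kappa$ with $m/2<\kappa\le\nu(x)$. Near $x$, we have $\rho^\kappa|f|\le\rho^{\kappa-m/2}(1+f^0)$, where $\rho=\rho(x,\cdot)$. So Theorem 2.2(c) applies.

Let $m>2\nu$, where $\nu=\nu(x)$. Take $p,\zeta,\beta$ from Lemma 3.1(3), and choose $e_1$ dual to $p$. Since $d\zeta^1\wedge d\beta\not\equiv0$, the restriction of $d\beta$ to some hyperplane $\{\zeta^1=\mathrm{const}\}$ of $\mathbb R^n$ is nonzero. By Stokes' theorem, this hyperplane contains a smooth 1-periodic curve $\Sigma$ with $A:=\int_0^1\beta(\Sigma')\,d\tau>0$.

The function $a(\tau)=\int_0^\tau(A-\beta(\Sigma'))\,ds$ is 1-periodic. The closed curve
$$\Sigma_\epsilon=\epsilon\Sigma+\epsilon^{\nu+1}(a,0,\dots,0)$$
satisfies, uniformly in $\tau$,
$$\theta_p(\Sigma_\epsilon')=\epsilon^{\nu+1}(A+O(\epsilon)),\qquad|\Sigma_\epsilon'|=O(\epsilon).$$
For small $\epsilon$, reparametrize it so that $\theta_p(\dot\gamma)=1$, and follow it for time $T$. Its speed is $O(\epsilon^{-\nu})$ and its distance from $x$ is $O(\epsilon)$. Hence $w(\gamma)|\dot\gamma|^2=O(\epsilon^{m-2\nu})$, which gives (3.6). $\Box$

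**Proof of Theorem 2.1.** Assume (i). Then (a) or (b) holds at every point. By Lemma 3.2, the exact cuts cover the complement of the graph of $\mathcal E$. Pass to a subsequence that realizes the lower limit and satisfies (S), with $Z=\emptyset$. Lemma 3.4 and (3.4) give (ii).

Statement (iii) follows from (ii) by taking $\eta_k=0$. Statement (iv) follows from (ii), (H2) and Step 4 of the proof of Theorem 2.2.

Suppose that (i) fails. Then $n\ge3$ and, by Schur's theorem, some point $x$ is not a centre. The minimizing trajectories in Theorem 2.3(1) converge uniformly to the constant curve $x$, but no optimal pair exists. So (iv) fails.

With the same data, put
$$F(z)=\{f(z,u):f^0(z,u)\le1/2\}.$$
The field $[0,\infty)\times F$ has the Cesari property off $x$ by Proposition 2.2. It has the property at $x$ because $F(x)$ is closed and convex, and $L_{zx}F(z)\subseteq F(x)$ for $z$ near $x$. For large $k$, the curves in (3.6) solve $\dot y\in F(y)$, and they converge uniformly to $x$. Since $0\notin F(x)$, statement (iii) fails as well. $\Box$

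**Proof of Proposition 2.3.** Fix $x$ and a unit covector $p$. Consider the field of (2.2), with $e_1$ dual to $p$ and $w=\rho^4$ near $x$, where $\rho=\rho(x,\cdot)$. By assumption it has the Cesari property for $\tilde g$. Since $(0,0)\notin\mathcal E(x)$, Lemma 3.2 gives a 1-form $\tilde\theta$, radially parallel from $x$ for $\tilde g$, and constants $\sigma\ge0$ and $c<0$, such that
$$\tilde\theta(f(z,u))\le\sigma f^0(z,u)+c\quad\text{for }z\text{ near }x\text{ and all }u.$$

Write $\tilde\theta=\sum a_j\theta^j$, where $\theta^j$ is the coframe dual to $L_{zx}^{-1}e_j$. Taking $z=x$ and $u=(1,0,\dots,0)$ gives $a_1(x)<0$. For $j\ge2$, taking $u_j=\pm\rho^{-2}$ and all other components zero gives $|a_j|\le2\sigma\rho^2$. Thus $\tilde\theta=a_1\theta_p+O(\rho^2)$.

At $x$, both $\tilde\nabla\tilde\theta$ and $\nabla\theta_p$ vanish. With $D_Y=\tilde\nabla_Y-\nabla_Y$, it follows that $p\circ D_Y\in\mathbb Rp$ for all $Y\in T_xM$. Since $p$ is arbitrary, $D_Y=\alpha(Y)I$ for a covector $\alpha$. Both connections are torsion free, so $\alpha(Y)Y'=\alpha(Y')Y$ for all $Y,Y'$. As $n\ge2$, this forces $\alpha=0$. $\Box$
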